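# Model Checking Epistemic Strategy Logic with Perfect-Recall Strategies: The Exact Complexity of Every Quantifier Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of model checking Belardinelli's Epistemic Strategy Logic (ESL), with perfect-recall strategies and explicitly given finite models, for sentences with $j$ quantifier blocks, the first existential. For $j\ge 3$ the problem is $(j+1)$-EXPTIME-complete, and its data complexity (the sentence being fixed) is $j$-EXPTIME-complete. For $j=1,2$ it is complete for NEXPTIME and 2-NEXPTIME respectively, and its data complexity is complete for NP and NEXPTIME. Hence no elementary bound in the size of the model holds for all sentences, and the polynomial bound stated in the original paper is false. Common and distributed knowledge can be added at no extra cost.

## 1 Introduction

Strategy Logic (SL) [7, 12] specifies multi-agent systems by quantifying over strategies. Its model checking problem is non-elementary, but Mogavero, Murano, Perelli and Vardi [12] give a bound that is polynomial in the model for each fixed formula. This distinction matters because models are usually far larger than specifications.

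Belardinelli [1] added knowledge operators to obtain Epistemic Strategy Logic (ESL). The main theorem of that paper (Theorem 6) states that model checking ESL is PTIME-complete in the size of the model and takes non-elementary time in the size of the formula. For $k$ quantifier alternations, [1] states a $k$-EXPSPACE lower bound, and a $(k+1)$-EXPTIME upper bound for the nested-goal fragment only.

We replace these bounds by an exact classification. We keep the syntax and semantics of [1], with perfect-recall strategies and explicit finite models. Let $\Sigma_j$ consist of the sentences with at most $j$ quantifier blocks along each branch, the first block being existential. Model checking is complete for the following classes (Theorem 9).

| Sentences | Fixed sentence | Sentence in the input |
|---|---|---|
| $\Sigma_1$ | NP | NEXPTIME |
| $\Sigma_2$ | NEXPTIME | 2-NEXPTIME |
| $\Sigma_j$, $j\ge3$ | $j$-EXPTIME | $(j+1)$-EXPTIME |

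For $k\ge2$ alternations, the lower bound thus rises from $k$-EXPSPACE to $(k+2)$-EXPTIME, and it is matched by an upper bound for the full language. A single sentence with $k$ alternations is already $(k+1)$-EXPTIME-hard. This refutes the PTIME statement of [1] without any complexity assumption. Our proofs use none of the complexity results of [1].

The reason for the jump is that a knowledge operator lets one strategy serve as a lookup table that can be consulted from anywhere in the model. A fixed formula can then compare long strings written on different runs. Our lower bounds also hold when formulas are evaluated at histories, as in SL. In that reading the logic without knowledge is a fragment of SL, so the jump is due to knowledge.

**Related Work.** Tight bounds are known for related logics without knowledge operators, with the formula in the input. Laroussinie and Markey [10] treat ATL with strategy contexts by nesting depth. Berthon et al. [2] treat hierarchical instances of a branching-time SL with imperfect information by simulation depth.

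With memoryless strategies, model checking the epistemic strategy logic SLK is PSPACE-complete [5]; He et al. [8] settle the case of succinct models. The logics called ESL in [9] and [11] differ from the one studied here. The decidable fragment of [11] forbids knowledge operators to refer to strategies quantified outside them, which is the feature our reductions use. Towers of exponentials are familiar when imperfect information is combined with perfect recall, either in strategies [14] or in knowledge [4]. ESL has neither combination: its strategies see global states, and its knowledge depends only on the current state. We know of no earlier tight bounds for its quantifier levels, and of no earlier correction of its data complexity.

We borrow several techniques. Nested encodings of large numbers go back to Stockmeyer [16] and to Sistla, Vardi and Wolper [15]. Strategies that mark positions on a line occur in the hardness proofs of [10, 12]. Lemma 1 adapts the reuse of variables in bounded-variable logics [17]. Lemma 6 is the standard automata construction for strategy quantifiers [7, 12], and the recursion in Lemma 8 is in the style of finite-memory constructions for games [18].

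**Scheme of the paper.** Sections 2 and 3 recall the models and the logic. Section 4 proves the lower bounds and then the upper bounds. Section 5 lists the questions that remain.

## 2 Epistemic Concurrent Game Models

The definitions in this section and the next are those of [1], restricted to finite models.

**Definition 1 (Agent).** An agent $i$ has a finite set $L_i$ of local states, a finite set $Act_i$ of actions, and a protocol $Pr_i$ giving a nonempty set of enabled actions at each local state.

Global states are tuples of local states, and joint actions are tuples of actions.

**Definition 2 (ECGM).** An epistemic concurrent game model $\mathcal P=\langle Ag,s_0,\tau,\pi\rangle$ consists of a finite set of agents, an initial global state, a transition function $\tau$ and a valuation $\pi$ of the atoms. The function $\tau$ maps each global state and enabled joint action to a global state.

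The size $|\mathcal P|$ includes the full table of $\tau$. The set of states reachable from $s_0$ is $S$. We write $s\sim_i s'$ when $i$ has the same local state in $s$ and $s'$. A *history* is a nonempty finite path in $S$, starting anywhere, and a *run* is an infinite one.

## 3 Epistemic Strategy Logic

**Definition 3 (ESL).** Formulas are generated by
$$\phi::=p\mid\neg\phi\mid\phi\to\phi\mid X\phi\mid\phi\, U\phi\mid K_i\phi\mid\exists x_i\,\phi .$$

The other connectives, $\forall$, $\mathsf F$ (eventually) and $\mathsf G$ (always) are the usual abbreviations. For $J\subseteq Ag$, the prefix $\exists x_J$ quantifies all agents in $J$. A *sentence* is a formula in which every $X$ and $U$ lies in the scope of a quantifier for every agent.

**Definition 4 (Strategy).** A strategy for $i$ maps each history to an action enabled for $i$ at its last state.

This is the case $\gamma=\omega$ of the $\gamma$-recall strategies of [1]. For fixed finite $\gamma$, strategies are tables of polynomial size and recursive evaluation needs only polynomial space. So non-elementary lower bounds can concern only $\gamma=\omega$.

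An *assignment* $\chi$ gives a strategy to every agent. It determines one run $out(s,\chi)$ from each state $s$.

**Definition 5 (Semantics).** Atoms and Boolean connectives have their usual meaning. With $\lambda=out(s,\chi)$:

- $(s,\chi)\models X\psi$ iff $(\lambda(1),\chi)\models\psi$;
- $(s,\chi)\models\psi\,U\psi'$ iff for some $m$ we have $(\lambda(m),\chi)\models\psi'$, and $(\lambda(l),\chi)\models\psi$ for all $l<m$;
- $(s,\chi)\models K_i\psi$ iff $(s',\chi)\models\psi$ for all $s'\in S$ with $s'\sim_i s$;
- $(s,\chi)\models\exists x_i\psi$ iff $(s,\chi')\models\psi$ for some $\chi'$ that agrees with $\chi$ outside $i$.

**Definition 6 (Model Checking Problem).** Given $\mathcal P$ and a sentence $\phi$, decide whether $\phi$ holds at $s_0$.

Open formulas are handled by existential closure, as in [1].

Definition 5 evaluates subformulas at states and forgets how they were reached. In the *history-based variant*, formulas are instead evaluated at histories from $s_0$. Temporal operators extend the current history according to $\chi$, and $K_i$ ranges over all histories from $s_0$ whose last state is $\sim_i$-related to the current state. We use Definition 5 unless we say otherwise.

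**Example.** Suppose that $g$ is the only state labelled $reg$ that agent $r$ cannot distinguish from $s$. Suppose also that the move of $r$ at $g$ decides whether $hi$ holds next. Then $K_r(reg\to X\,hi)$, evaluated at $s$, reports that move. In this way the strategy of $r$ acts as a table indexed by her local states.

## 4 Model Checking ESL

An occurrence of $\exists$ counts as universal if it lies under an odd number of negations, where antecedents of implications count as negated. A formula is in $\Sigma_j$ if, along every branch of its syntax tree, the quantifiers follow the pattern $\exists^*\forall^*\exists^*\cdots$ with $j$ blocks. The class $\Pi_j$ is dual. ESL[$k$-alt] consists of the formulas with at most $k$ changes of quantifier kind on every branch, so it contains $\Sigma_{k+1}$.

Put $\exp_0(n)=n$ and $\exp_{\ell+1}(n)=2^{\exp_\ell(n)}$. The class $\ell$-EXPTIME is deterministic time $\exp_\ell(\mathrm{poly}(n))$, and $\ell$-NEXPTIME is its nondeterministic counterpart. The *data complexity* of a set of sentences is $\mathcal C$-complete if model checking each fixed sentence in the set is in $\mathcal C$, and is $\mathcal C$-hard for one of them. Reductions are polynomial-time many-one.

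### 4.1 Lower Bound

All our reductions share the following conventions, with a parameter $n$ polynomial in the input.

A model is described by a graph of control states, each with an *index* in $\{0,\dots,n\}$. The local state of agent $e$ is the control state, and that of agent $r$ is its index. Every other agent has a single local state. One of these is $a$, so $\Box:=K_a$ ranges over all of $S$. All actions are always enabled, and an action with no stated role at a state is read as a fixed default. The number of agents never depends on the input, so the models have polynomial size.

The initial state $s_0$ has no incoming transition and is the only state labelled $start$. There $e$ moves either to the first state of the construction at hand, or to one of the *register states* $g_1,\dots,g_n$. The latter have no other incoming transitions. State $g_i$ has index $i$ and labels $reg$ and $reg_i$. At $g_i$, three agents $r,r',r''$ each play a bit, and the next state is a sink labelled $hi_\rho$ for each agent $\rho$ who played 1. These three agents affect no other transition. The *value* of $\rho$ is the $n$-bit word that her strategy plays at $g_1,\dots,g_n$.

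A construction may contain *digit states*. Each has an index $i\ge1$ and shows a bit. It is labelled $digit$, and also $one$ if the bit is 1. All remaining states have index 0.

Every sentence we use has the form
$$\overline\psi:=\exists x_{Ag}\,(X\neg reg\wedge\psi),$$
where $\psi$ does not quantify $e$. We may therefore assume that *the play*, meaning the run $out(s_0,\chi)$, avoids the register states. The strategies of $r,r',r''$ then matter only through their values. Define
$$Bit_{\rho,i}:=\Box(reg_i\to X\,hi_\rho),\qquad Match:=\mathsf G\big(digit\to(one\leftrightarrow K_r(reg\to X\,hi_r))\big).$$
The first formula says that bit $i$ of the value of $\rho$ is 1. The second, at $s_0$, says that every digit state on the play shows the bit of $r$ at its index. Both are quantifier-free, and $Match$ does not depend on $n$.

When the formula may grow with $n$, we can range over all values of $r$ without a universal strategy quantifier.

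**Lemma 1 (Register Quantification).** Let $\theta\in\Sigma_j$ be a formula whose truth at $s_0$ does not depend on the value of $r'$. One can construct a formula $All(\theta)\in\Sigma_j$ of size $|\theta|+\mathrm{poly}(n)$ that holds at $s_0$ iff $\theta$ holds there for every value of $r$, the other strategies being unchanged.

*Proof.* Let $Copy_i:=\bigwedge_{l<i}(Bit_{r,l}\leftrightarrow Bit_{r',l})$. Put $B_{n+1}:=\Box(start\to\theta)$ and
$$B_i:=\Box\,\exists x_{r'}\Big(Copy_i\wedge\exists x_r\big(Copy_i\wedge(Bit_{r,i}\leftrightarrow start)\wedge B_{i+1}\big)\Big).$$
The two quantifiers make $r$ keep her first $i-1$ bits and set bit $i$ to the truth value of $start$ at the current state. The outer $\Box$ supplies both truth values. By downward induction, $B_i$ holds, at any state, iff $\theta$ holds at $s_0$ for all values of $r$ that share their first $i-1$ bits with the current value. Take $All(\theta):=B_1$. All added quantifiers are existential and positive. ∎

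**Lemma 2 (Machine Reduction).** Let $j\ge3$. Model checking is $j$-EXPTIME-hard for some fixed $\Sigma_j$ sentence, and $(j+1)$-EXPTIME-hard for $\Sigma_j$ sentences given in the input.

*Proof.* Fix $h\ge2$. By [6], alternating space $\exp_h(\mathrm{poly})$ equals $(h+1)$-EXPTIME. Fix a one-tape alternating machine $M$ for a language complete for this class. On input $w$, all its reachable configurations fit in $\exp_h(n)$ cells, where $n$ is polynomial in $|w|$. We assume that $M$ never moves left of the first cell, and that each non-halting configuration has two successors, numbered 0 and 1.

Write configurations as words in which one *head symbol* carries the machine state. The *window* of a cell consists of its symbol and those of its two neighbours, with blanks beyond the ends. The symbol of a cell in successor $d$ is a function $\delta_d$ of its window.

**Step 1: rows.** Agent $e$ writes a sequence of rows, one cell per step. Each cell is a *cell state*, whose label consists of a window, a bit $d$, and flags $first$ and $last$. The labels and flags are atoms, and they depend only on $M$. The control enforces three rules and sends violations to a sink.

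1. The windows of a row are those of one word with exactly one head symbol.
2. The first row is the initial configuration on $w$, padded with any number of blanks.
3. After an accepting row the play moves to a state labelled $end$, and after a rejecting row to the sink. After any other row a bit $d$ is chosen, by $e$ if the machine state is existential and by $a$ otherwise. Then $e$ writes the next row, whose labels all carry $d$.

This needs $O(|w|+1)$ control states. So far nothing relates the contents of consecutive rows.

**Step 2: pointers.** There are six *pointer* agents, $Z=\{\mathsf L,\mathsf R,u,v,z,z'\}$. At a cell state $q$ each plays *stop* or *go*. If the set $J$ of those who stop is nonempty, the play moves to an exit state $(q,J)$ instead of following Step 1. From $end$ it always moves to the exit state $(end,Z)$. State $(q,J)$ carries the atoms of $q$, the atom $exit$, the atoms $in_y$ for $y\in J$, and $only_y$ if $J=\{y\}$. Pointers have no other effect.

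The *spine* is the play on which all pointers always go. It depends only on the strategies of $e$ and $a$. Call it *good* if it reaches $end$. Its *positions* are then its visits to cell states and to $end$.

On a good spine, let $pos(y)$ be the first cell position at which the strategy of $y$ says stop, or the final position if there is none. Every position is $pos(y)$ for some strategy of $y$. The actual play leaves the spine at $\min_y pos(y)$, and $J$ is the set of pointers attaining this minimum.

Consequently the following $\Sigma_1$ formulas express atoms and order on the positions of a good spine:
$$\begin{aligned}
p(y)&:=\exists x_{Z\setminus\{y\}}\,\mathsf F(in_y\wedge p),\\
y\le y'&:=\exists x_{Z\setminus\{y,y'\}}\,\mathsf F\,in_y,\\
y<y'&:=\exists x_{Z\setminus\{y,y'\}}\,\mathsf F(in_y\wedge\neg in_{y'}).
\end{aligned}$$
In each case, if the intended relation holds, then pointers that always go are witnesses. Conversely, the required exit state implies the relation. Write $y=y'$ for $y\le y'\wedge y'\le y$, and define
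$$\begin{aligned}
Succ(y,y')&:=y<y'\wedge\neg\exists x_z(y<z\wedge z<y'),\\
Adj&:=\neg end(\mathsf R)\wedge\exists x_z\big(\mathsf L<z\le\mathsf R\wedge first(z)\big)\\
&\qquad\wedge\neg\exists x_z\exists x_{z'}\big(\mathsf L<z<z'\le\mathsf R\wedge first(z)\wedge first(z')\big).
\end{aligned}$$
Thus $Adj$ says that $\mathsf R$ is in the row following that of $\mathsf L$.

Let $Ok$ be the disjunction of $\mu(\mathsf L)\wedge\mu'(\mathsf R)$ over the pairs of labels $\mu,\mu'$ with two properties: their $last$ flags agree, and the middle symbol of $\mu'$ is $\delta_d$ of the window of $\mu$, where $d$ is the bit of $\mu'$. All formulas of this step are Boolean combinations of $\Sigma_1$ formulas.

**Step 3: column numbers.** Every exit state leads to a state $list_h$. For $2\le\ell\le h$, at $list_\ell$ agent $e$ plays a bit $b$ and may raise a flag, while a further agent $c_\ell$ plays stop or go. If $c_\ell$ stops or the flag is raised, the play moves to a state labelled $bit_{\ell,b}$ and then to $list_{\ell-1}$. Otherwise it stays at $list_\ell$. From $list_1$, agent $e$ writes $n$ bits, as digit states with indices $1,\dots,n$, and the play enters a sink.

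Agent $e$ *presents* a number $x<\exp_1(n)$ at level 1 by writing its binary digits. She presents $x<\exp_\ell(n)$ at level $\ell\ge2$ as follows. At visit number $i=0,1,\dots$ to $list_\ell$ she plays binary digit $i$ of $x$, and raises the flag iff $i=\exp_{\ell-1}(n)-1$. If the play leaves at that visit, she presents $i$ at level $\ell-1$.

Call $e$ *honest* if her rows have width $\exp_h(n)$ and, after every exit from a cell in column $x$, she presents $x$ at level $h$. Columns are numbered from 0. Perfect recall makes this behaviour possible.

For $Y\in\{\mathsf L,\mathsf R\}$, put $\langle Y\rangle\psi:=\exists x_{Z\setminus\{Y\}}(\mathsf F\,only_Y\wedge\psi)$. Define
$$\begin{aligned}
Same_\ell&:=\textstyle\bigvee_b\big(\langle\mathsf L\rangle\mathsf F\,bit_{\ell,b}\wedge\langle\mathsf R\rangle\mathsf F\,bit_{\ell,b}\big),\\
Diff_\ell&:=\textstyle\bigvee_b\big(\langle\mathsf L\rangle\mathsf F\,bit_{\ell,b}\wedge\langle\mathsf R\rangle\mathsf F\,bit_{\ell,1-b}\big),\\
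E_1&:=\exists x_r\big(\langle\mathsf L\rangle Match\wedge\langle\mathsf R\rangle Match\big),\\
E_\ell&:=\neg\exists x_{c_\ell}(E_{\ell-1}\wedge Diff_\ell)\qquad(\ell\ge2),\\
E^*_2&:=All\big(\exists x_{c_2}(\langle\mathsf L\rangle Match\wedge\langle\mathsf R\rangle Match\wedge Same_2)\big),\\
E^*_\ell&:=\neg\exists x_{c_\ell}(E^*_{\ell-1}\wedge Diff_\ell)\qquad(\ell\ge3).
\end{aligned}$$
Both $E_1$ and $E_2^*$ are in $\Sigma_1$. Hence $E_\ell\in\Pi_{\ell-1}$ for $\ell\ge2$, and $E^*_\ell\in\Pi_{\ell-2}$ for $\ell\ge3$. The formula $E_\ell$ is independent of $n$, and $E^*_\ell$ has size polynomial in $n$. Let $E$ be either $E_h$ or $E_h^*$.

*Claim.* Fix strategies for all non-pointer agents such that the spine is good.

- (a) The truth of $E$ depends only on $pos(\mathsf L)$ and $pos(\mathsf R)$.
- (b) If $e$ is honest and both positions are cells, then $E$ holds iff they lie in the same column.

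If $pos(Y)$ is final, then $\langle Y\rangle\psi$ is false. Otherwise it evaluates $\psi$ on the unique play that leaves the spine at $pos(Y)$ with $J=\{Y\}$, which we call the $Y$-play. Pointer strategies enter $E$ only through such subformulas. This proves (a).

For (b), let $x^Y_\ell$ be the number presented at level $\ell$ on the $Y$-play. It does not depend on $c_2,\dots,c_\ell$. The two plays pass through different exit states, so a strategy of $c_\ell$ chooses independently on them. As this strategy varies, $(x^{\mathsf L}_{\ell-1},x^{\mathsf R}_{\ell-1})$ ranges over all pairs of numbers below $\exp_{\ell-1}(n)$.

Now $E_1$ says that $x_1^{\mathsf L}=x_1^{\mathsf R}$. By Lemma 1, $E_2^*$ says that $x_2^{\mathsf L}$ and $x_2^{\mathsf R}$ agree at every binary digit. Inductively, the negated formulas in $E_\ell$ and $E_\ell^*$ say that $x_\ell^{\mathsf L}$ and $x_\ell^{\mathsf R}$ differ at some digit. So $E$ says that $x_h^{\mathsf L}=x_h^{\mathsf R}$, which proves (b).

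**Step 4: the sentence.** Let $\Psi:=\forall x_a\forall x_Z(\mathsf F\,exit\wedge\Psi_1\wedge\Psi_2\wedge\Psi_3)$, where
$$\begin{aligned}
\Psi_1&:=Adj\wedge first(\mathsf L)\wedge first(\mathsf R)\to E,\\
\Psi_2&:=Adj\wedge E\to Ok,\\
\Psi_3&:=Adj\wedge E\wedge\neg last(\mathsf L)\wedge Succ(\mathsf L,u)\wedge Succ(\mathsf R,v)\\
&\qquad\to\forall x_{\mathsf L}\forall x_{\mathsf R}(\mathsf L=u\wedge\mathsf R=v\to E).
\end{aligned}$$
We show that the model satisfies $\overline\Psi$ iff $M$ accepts $w$.

Suppose that $M$ accepts. Let $e$ follow an accepting strategy, write the correct configurations, and be honest. Every spine is then good. By part (b) of the Claim, $\Psi_1,\Psi_2,\Psi_3$ hold.

Conversely, fix witnesses for the outer quantifiers of $\overline\Psi$, and take any strategy of $a$. Applying $\mathsf F\,exit$ to pointers that always go shows that the spine is good. By part (a), $E$ defines a binary relation on its positions. We need no other property of this relation, and we do not assume that $e$ is honest.

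Consider two consecutive rows. Their first cells are related, by $\Psi_1$. If their $x$-th cells are related, then by $\Psi_2$ they satisfy $Ok$, so either both are last or neither is. In the latter case $\Psi_3$ relates the next two cells. By induction the rows have equal width, and the second is obtained from the first by applying $\delta_d$ in every cell. The second row contains a head symbol, so the head has not moved off the right end.

The rows therefore form a computation of $M$ that ends in acceptance. Agent $a$ can make any universal choices, and the choices of $e$ depend only on the past. Hence $M$ accepts $w$.

**Step 5: counting blocks.** The sentence $\overline\Psi$ starts with an existential block and a universal block, which absorbs the inner $\forall x_{\mathsf L}\forall x_{\mathsf R}$ of $\Psi_3$. The formulas of Step 2 add at most one further block. So $\overline\Psi\in\Sigma_j$ whenever $j\ge3$ and $E\in\Pi_{j-2}$.

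Taking $h=j-1$ and $E=E_h$ gives a sentence independent of $w$, and $j$-EXPTIME-hardness. Taking $h=j$ and $E=E^*_h$ gives $(j+1)$-EXPTIME-hardness. ∎

For the first two levels we use tilings. A domino system is a finite set $T$ with relations $H,V\subseteq T^2$. A *$W$-tiling* for $w\in T^m$ is a map $\mathbb Z_W^2\to T$ whose horizontal and vertical neighbours satisfy $H$ and $V$, and which places $w_x$ at $(x,0)$ for $x<m$. There are fixed systems for which the existence of a tiling is NEXPTIME-hard with $W=2^m$, and 2-NEXPTIME-hard with $W=2^{2^m}$; this follows from [3, Theorem 6.1.2].

For points $p,p'$ and tiles $t,t'$, call $(p,p',t,t')$ *forbidden* in each of these cases:

- $p'=p$ and $t\ne t'$;
- $p'=p+(1,0)$ and $(t,t')\notin H$;
- $p'=p+(0,1)$ and $(t,t')\notin V$;
- $p=(x,0)$ with $x<m$, and $t\ne w_x$.

A tiling exists iff there are maps $t_{\mathsf L},t_{\mathsf R}:\mathbb Z_W^2\to T$ such that no quadruple $(p,p',t_{\mathsf L}(p),t_{\mathsf R}(p'))$ is forbidden. Indeed, the first case forces the two maps to coincide.

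**Lemma 3 (Low Levels).** Model checking is:

1. NP-hard for a fixed $\Sigma_1$ sentence;
2. NEXPTIME-hard for a fixed $\Sigma_2$ sentence, and for $\Sigma_1$ sentences in the input;
3. 2-NEXPTIME-hard for $\Sigma_2$ sentences in the input.

*Proof.* (1) Given a CNF formula with $n$ variables, let $e$ go through the clauses and choose a literal in each. The literal is shown as a digit state whose index is its variable and whose bit is its sign. Then $\overline{Match}$ holds iff the formula is satisfiable.

(2) Let $W=2^m$ and $n=4m$, so that a value of $r$ is a pair of points $(p,p')$. Agent $a$ chooses one of three parts of the model, and writes digit states there.

- In part $\mathsf L$ he writes a point, using the $2m$ indices of $p$. Then $e$ chooses a tile $t$, leading to a sink labelled $left_t$.
- Part $\mathsf R$ is the same, with the indices of $p'$ and labels $right_t$.
- In the third part he writes both points, interleaving the four coordinates from the least significant digit. A control of polynomial size tracks equality, carries, and whether the first point is $(x,0)$ for each $x<m$. The final sink is labelled $bad_{t,t'}$ for every pair of tiles forbidden at these points, and $good_{t,t'}$ for every other pair.

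The strategies of $e$ determine exactly the pairs of maps $t_{\mathsf L},t_{\mathsf R}$. Put $[q]:=\exists x_a(Match\wedge\mathsf Fq)$ and
$$\theta_{good}:=\bigvee_{t,t'}\big([left_t]\wedge[right_{t'}]\wedge[good_{t,t'}]\big),$$
and define $\theta_{bad}$ likewise. When $r$ has value $(p,p')$, the formula $\theta_{bad}$ says that $(p,p',t_{\mathsf L}(p),t_{\mathsf R}(p'))$ is forbidden, and $\theta_{good}$ says that it is not. So the fixed $\Sigma_2$ sentence $\overline{\neg\exists x_r\theta_{bad}}$ and the $\Sigma_1$ sentence $\overline{All(\theta_{good})}$ each hold iff a tiling exists.

(3) Let $n=m$ and $W=2^{2^n}$, so that a coordinate has $2^n$ digits. An agent $sel$ first chooses one of two copies $Y\in\{\mathsf L,\mathsf R\}$ of a loop, entering it through a state labelled $side_Y$. In each round of the loop, $a$ plays two bits $(b_1,b_2)$, an agent $c$ plays stop or go, $sel$ plays *tag* or *show*, and $e$ says whether to finish.

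- If $c$ goes, the next state records $(b_1,b_2)$ but not the move of $sel$. A new round begins, unless $e$ finishes. In that case she next chooses a tile $t$, leading to a sink labelled $tile$ and $tile_t$.
- If $c$ stops and $sel$ plays *show*, the next state is a sink labelled $halt$, $val_{1,b_1}$ and $val_{2,b_2}$.
- If $c$ stops and $sel$ plays *tag*, the next state is labelled $halt$ and does not depend on $(b_1,b_2)$. Then $e$ writes $n$ digit states with indices $1,\dots,n$, and the play enters a sink. The number written is the *tag* of the round.

Given the strategy of $e$, the tag of a round depends only on the history leading to it. A strategy of $a$ then determines one *branch* in each copy, on which $c$ always goes. A branch *spells* a point $p$ if three conditions hold: it ends in a tile; every $\alpha<2^n$ is the tag of one of its rounds; and in each round with tag $\alpha$, agent $a$ plays digit $\alpha$ of the two coordinates of $p$.

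Define the $\Sigma_1$ formulas
$$\begin{aligned}
Tile_{Y,t}&:=\exists x_{sel}\exists x_c(\mathsf F\,side_Y\wedge\mathsf F\,tile_t),\\
Dig_{Y,i,b}&:=\exists x_c\big(\exists x_{sel}(\mathsf F\,side_Y\wedge\mathsf F\,digit\wedge Match)\wedge\exists x_{sel}(\mathsf F\,side_Y\wedge\mathsf F\,val_{i,b})\big).
\end{aligned}$$
The two plays in $Dig_{Y,i,b}$ stop in the same round. So this formula says that some round of the branch in copy $Y$ has $b_i=b$ and has the value of $r$ as its tag.

For Boolean combinations $\beta_{b,b'}$ of the formulas $Bit_{r,l}$ and $Bit_{r'',l}$, consider the $\Sigma_1$ test
$$\exists x_{r''}\,All\Big(\bigvee_{b,b'}\big(Dig_{\mathsf L,i,b}\wedge Dig_{\mathsf R,i,b'}\wedge\beta_{b,b'}\big)\Big).$$
Suppose that the branches spell $p$ and $p'$. The test then says that, for some $\alpha_0$ and every $\alpha$, the digits $b,b'$ of $p_i,p_i'$ at position $\alpha$ satisfy $\beta_{b,b'}(\alpha,\alpha_0)$. Tests of polynomial size express the following:

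- $p_i=p_i'$, by requiring $b=b'$;
- $p_i=x$ for a given $x<m$, by requiring $b$ to be digit $\alpha$ of $x$;
- $p_i'=p_i+1$ without overflow, by requiring $(b,b')=(1,0)$ below $\alpha_0$, $(0,1)$ at $\alpha_0$, and $b=b'$ above it;
- overflow, by requiring $(b,b')=(1,0)$ everywhere.

Positive combinations of these give $\Sigma_1$ formulas $Bad_{t,t'}$ that, on such branches, say that $(p,p',t,t')$ is forbidden. Let $\Theta\in\Sigma_2$ be the conjunction of
$$\forall x_a\forall x_{sel}\forall x_c\,\mathsf F(halt\vee tile),\qquad All\big(\exists x_c\forall x_a\forall x_{sel}(\mathsf F\,halt\wedge Match)\big),$$
$$\forall x_a\,\neg\bigvee_{t,t'}\big(Tile_{\mathsf L,t}\wedge Tile_{\mathsf R,t'}\wedge Bad_{t,t'}\big).$$

Given a tiling, let $e$ play $2^n$ rounds tagged $0,\dots,2^n-1$, and then choose the tile of the point spelled. The first and third conjuncts hold. For the second, let $c$ stop in the round whose tag is the value of $r$. If $sel$ plays *show* there, then $Match$ holds vacuously.

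Conversely, suppose that $\overline\Theta$ holds. The first two conjuncts imply that every branch ends in a tile and contains every tag. For a point $p$, let $a$ play in each round the digits of $p$ at the position given by that round's tag. The resulting branch in copy $Y$ spells $p$; let $t_Y(p)$ be its tile. Agent $a$ chooses independently in the two copies, so the third conjunct excludes all forbidden quadruples. Hence a tiling exists. ∎

**Theorem 4 (Hardness).** All the lower bounds in the table of Section 1 hold, with a number of agents depending only on $j$. They also hold for the history-based variant.

*Proof.* For Definition 5, combine Lemmas 2 and 3. In every sentence used, each temporal operator is evaluated either at $s_0$ or, under a guard $reg$ or $reg_i$, at a register state. Exactly one history from $s_0$ ends at each of these states. For the history-based variant, define the values of $r,r',r''$ by their moves at the histories $s_0g_i$. Every formula then has the meaning stated above, and the same proofs apply. ∎

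### 4.2 Upper Bound

We first remove the modalities. Consider the first-order language whose variables range over the strategies of $\mathcal P$, each variable belonging to one agent. Let $\bar v$ contain one variable per agent, and let $\lambda=out(s,\bar v)$. The atomic formulas are the truth constants and the following:

- $next_{s,t}(\bar v)$, meaning that $\lambda(1)=t$;
- $reach_{s,t}(\bar v)$, meaning that $t$ occurs in $\lambda$;
- $before_{s,u,t}(\bar v)$, meaning that $u$ occurs in a prefix of $\lambda$ that does not contain $t$.

Their truth depends only on the *trace* of $\lambda$, by which we mean $\lambda(1)$ together with the list of states of $\lambda$ in order of first occurrence.

**Lemma 5 (Unfolding).** Let $s\in S$, and let $\phi$ be a $\Sigma_j$ sentence of ESL with at most $d$ nested operators $X,U,K_i$. There is a first-order $\Sigma_j$ sentence of size $|\phi|\cdot|\mathcal P|^{O(d+1)}$ that is true iff $\phi$ holds at $s$. It is computable in time polynomial in this bound, and each of its subformulas has at most one free variable per agent.

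*Proof.* We define $\psi^s(\bar v)$ by induction, where $\bar v$ lists the current variable of each agent quantified so far. Atoms become truth constants, and Boolean connectives are kept. Leaving $\bar v$ implicit, put
$$\begin{aligned}
(K_i\psi)^s&:=\textstyle\bigwedge_{t\sim_is}\psi^t,\\
(X\psi)^s&:=\textstyle\bigvee_t(next_{s,t}\wedge\psi^t),\\
(\psi\,U\psi')^s&:=\textstyle\bigvee_t\big(reach_{s,t}\wedge\psi'^{\,t}\wedge\bigwedge_u(\neg before_{s,u,t}\vee\psi^u)\big).
\end{aligned}$$
Finally, $(\exists x_i\psi)^s(\bar v):=\exists y\,\psi^s(\bar v[i\mapsto y])$, with $y$ fresh.

The clause for $U$ is correct because, under a fixed assignment, truth depends only on the state. A witness for $U$ can therefore be moved to the first occurrence of its state. The translation preserves the polarity and order of quantifiers, and each modality multiplies the size by $O(|S|^2)$. ∎

In the next three lemmas, $N$ is $|\mathcal P|$ plus the size of the first-order formula. We view a tuple of strategies as a *labelling* of histories by tuples of actions.

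We use two standard results. An alternating parity tree automaton with $m$ states has an equivalent nondeterministic one with $2^{\mathrm{poly}(m)}$ states and $\mathrm{poly}(m)$ priorities [13]. With at most $N$ directions and $2^{\mathrm{poly}(N)}$ letters, it is computable in time $2^{\mathrm{poly}(m,N)}$. Parity games with $m$ positions and $q$ priorities are solvable in time $m^{O(q)}$ [18].

**Lemma 6 (Automata).** Fix $j\ge1$. For a first-order $\Sigma_j$ formula, one can build in time $\exp_j(\mathrm{poly}(N))$ a nondeterministic parity tree automaton, with $\exp_{j-1}(\mathrm{poly}(N))$ priorities, that accepts the labellings satisfying it. Truth of a $\Sigma_j$ sentence is decidable within the same time bound.

*Proof.* Work on the full tree $S^*$, reading a disabled action as a fixed enabled one. Put the formula in prenex form with $j$ blocks. An atom or its negation is checked by an automaton with $O(|S|)$ states that follows the relevant run. So the matrix and its negation have alternating automata with $\mathrm{poly}(N)$ states.

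Eliminate the blocks from the inside out by nondeterminisation and projection, dualising between consecutive blocks. This takes $j$ nondeterminisations and gives the stated bounds. For a sentence, solve the parity game for nonemptiness. ∎

This is optimal for $j\ge3$. For $j=1,2$ we show that small witnesses suffice.

**Lemma 7 (One Block).** Truth of a first-order $\Sigma_1$ sentence is decidable in nondeterministic time $\mathrm{poly}(N)$.

*Proof.* Put the sentence in prenex form and fix a witnessing labelling. Its atoms refer to at most $N$ runs, whose prefixes form a forest. Mark a node of the forest if it has length at most 2, has at least two children, or ends with the first occurrence of a state. Each branch has at most $N+|S|+2$ marked nodes.

Suppose that an unmarked stretch between two marked nodes contains a node $\kappa$ and a proper descendant $\kappa'$ with the same last state. Replace the labelled subtree at $\kappa$ by that at $\kappa'$. Every run through $\kappa$ passed through $\kappa'$, so it merely loses a loop through states already seen. All traces are preserved. Repeating this leaves all marked nodes at depth $O(N^2)$.

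Below its last marked node, a branch neither splits nor meets a new state. Some state repeats there within $|S|+1$ steps. Repeat that loop and its labels forever, which again preserves the traces. The relevant part of the witness is now a labelled forest of polynomial size with back edges. Guess it, check that the runs stay inside it, and evaluate the atoms. ∎

**Lemma 8 (Two Blocks).** Truth of a first-order $\Sigma_2$ sentence whose subformulas have at most one free variable per agent is decidable in nondeterministic time $2^{\mathrm{poly}(N)}$.

*Proof.* Put the sentence in negation normal form, and let $C_1,\dots,C_p$ be its maximal subformulas without existential quantifiers. The sentence is equivalent to $\exists\bar x$ followed by a positive Boolean combination of the $C_i$. Each $C_i$ is equivalent to $\forall\bar y\,B_i$ with $B_i$ quantifier-free.

Fix a labelling $\xi$ for $\bar x$. We shall find a labelling, generated by a finite automaton with $2^{\mathrm{poly}(N)}$ states, that satisfies every $C_i$ satisfied by $\xi$. This suffices: guess the automaton, and evaluate each $C_i$ by solving the parity game on its product with the automaton of Lemma 6 for $\neg C_i$.

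Let $\xi_i$ be the restriction of $\xi$ to the free variables of $C_i$. For a history $\kappa=s^0\cdots s^m$, put
$$D(\kappa):=\{(i,\,s^l,\,\xi_i(s^0\cdots s^l),\,s^{l+1}) : i\le p,\ l<m\}.$$
Since $C_i$ has at most one free variable per agent, each value of $\xi_i$ is part of an enabled joint action. So at most $N^3$ such quadruples exist.

Call $\kappa'$ a *loop extension* of $\kappa$ if it extends $\kappa$, possibly trivially, and has the same last state and the same set $D$. This relation is transitive. A *contraction* is a map $f$ on histories such that $f(s)=s$ for $s\in S$, and $f(\kappa t)$ is always a loop extension of $f(\kappa)t$. It yields the labelling $\xi\circ f$.

**Step 1: contractions preserve each $C_i$.** Let $\eta'$ be a labelling for $\bar y$. We construct $\eta$ such that each run mentioned in $B_i$ has the same trace under $(\xi,\eta)$ as under $(\xi\circ f,\eta')$.

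The paths from $f(\kappa)t$ to $f(\kappa t)$ are disjoint for distinct histories $\kappa t$. Call their edges *inserted*. First put $\eta(f(\kappa)):=\eta'(\kappa)$ for all $\kappa$. Next consider an inserted edge $g\to gt'$ on the path to $f(\kappa t)$. Inserted edges never enlarge $D$. Hence the quadruple of this edge for $i$ already occurred on an earlier edge $f(\kappa_1)\to f(\kappa_1)t'$, where $\kappa_1t'$ is a prefix of $\kappa t$. Put $\eta(g):=\eta'(\kappa_1)$. Define $\eta$ arbitrarily elsewhere.

Take a run mentioned in $B_i$ that passes through $\kappa t$ under $(\xi\circ f,\eta')$. It moved from $\kappa_1$ to $t'$. At $g$, under $(\xi,\eta)$, the state and the actions of all variables of $B_i$ are the same, so they again lead to $t'$.

By induction, the run under $(\xi,\eta)$ passes through the $f$-image of every prefix of the run under $(\xi\circ f,\eta')$. The inserted steps come after position 1 and visit only states already seen. The two traces therefore agree. If $\xi$ satisfies $C_i$, then so does $\xi\circ f$.

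**Step 2: a small automaton.** For a history $\kappa$ with last state $s$ and a set $A\subseteq S\setminus\{s\}$, we define a finite labelled tree $T(\kappa,A)$ and a loop extension $\kappa^A$ of $\kappa$. The induction is lexicographic, first on the number of quadruples missing from $D(\kappa)$ and then on $|S\setminus A|$.

The root of $T(\kappa,A)$ is labelled $(s,\xi(\kappa))$. Put $A':=A\cup\{s\}$. For each successor $t$ of $s$ the root has one edge, labelled with $t$ and with its type:

- a *reset* edge to $T((\kappa t)^\emptyset,\emptyset)$, if $D(\kappa t)\ne D(\kappa)$;
- a *return* edge to a leaf, if $D(\kappa t)=D(\kappa)$ and $t\in A'$;
- a *forward* edge to $T((\kappa t)^{A'},A')$, otherwise.

These trees have depth $O(N^3|S|)$ and branching at most $|S|$. So there are finitely many of them, each of size $2^{\mathrm{poly}(N)}$.

Call $\kappa$ *$A$-stable* if every loop extension of $\kappa$ has a further loop extension $\kappa'$ with $T(\kappa',A)=T(\kappa,A)$. Any such $\kappa'$ is again $A$-stable. Choose $\kappa^A$ among the loop extensions of $\kappa$ so that the set
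$$\{T(\kappa',A):\kappa'\text{ is a loop extension of }\kappa^A\}$$
is minimal under inclusion. Further loop extensions leave this set unchanged, so $\kappa^A$ is $A$-stable. This completes the inductive definition.

Now take the trees $T(s,\emptyset)$ for $s\in S$. Each inner node $\nu$ comes with a set $A_\nu$, consisting of the states of its proper ancestors since the last reset edge. Redirect each return edge for $t$ to the nearest ancestor of its leaf with state $t$. The result is a deterministic automaton with $2^{\mathrm{poly}(N)}$ states that reads histories and outputs labels. A subtree entered by a reset edge is never left.

**Step 3: the automaton generates some $\xi\circ f$.** We define a contraction $f$ with the following invariant. If $\kappa$ leads to node $\nu$, then $f(\kappa)$ is $A_\nu$-stable, and $T(f(\kappa),A_\nu)$ is the subtree at $\nu$ before redirection. A history of length 1 has no proper loop extension, so the invariant holds initially.

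If the edge for $t$ at $\nu$ is a reset or forward edge to $\nu'$, put $f(\kappa t):=(f(\kappa)t)^{A_{\nu'}}$. The invariant follows from the definition of $T$.

If it is a return edge to $\nu'$, let $\kappa_1$ be the last prefix of $\kappa$ that led to $\nu'$. No reset edge has been taken since then, so $f(\kappa)t$ is a loop extension of $f(\kappa_1)$. By stability of $f(\kappa_1)$, it has an $A_{\nu'}$-stable loop extension whose tree is the subtree at $\nu'$. Take this extension as $f(\kappa t)$.

By the invariant, the automaton outputs $\xi(f(\kappa))$ on $\kappa$. Step 1 completes the proof. ∎

**Theorem 9 (Completeness).** For ESL with perfect-recall strategies on explicit finite ECGM, the following hold.

1. Model checking $\Sigma_1$ sentences is NEXPTIME-complete, with NP-complete data complexity.
2. Model checking $\Sigma_2$ sentences is 2-NEXPTIME-complete, with NEXPTIME-complete data complexity.
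3. For $j\ge3$, model checking $\Sigma_j$ sentences is $(j+1)$-EXPTIME-complete, with $j$-EXPTIME-complete data complexity.
4. For $k\ge2$, model checking ESL[$k$-alt] sentences is $(k+2)$-EXPTIME-complete, with $(k+1)$-EXPTIME-complete data complexity.

All four statements remain true when operators for common and distributed knowledge are added.

*Proof.* Hardness is Theorem 4. In Lemma 5, $N$ is polynomial in $|\mathcal P|$ for a fixed sentence, and at most exponential in the input in general. Lemmas 7, 8 and 6 then give the upper bounds in (1), (2) and (3) respectively.

For (4), no temporal operator of a sentence lies outside all quantifiers. So an ESL[$k$-alt] sentence is built, by Boolean and knowledge operators, from atoms and sentences beginning with $\exists$. Each of the latter is in $\Sigma_{k+1}$. Evaluate these at every state, and then evaluate the outer operators in polynomial time.

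Common and distributed knowledge for a group $J$ use the relations $(\bigcup_{i\in J}\sim_i)^*$ and $\bigcap_{i\in J}\sim_i$ on $S$. Both are computable in polynomial time, and Lemma 5 treats them exactly as it treats $\sim_i$. ∎

By the time hierarchy theorem, for every $\ell$ there is a fixed sentence whose model checking problem is outside $\ell$-EXPTIME. A fixed $\Sigma_2$ sentence already gives a problem outside PTIME. Thus the bound in the size of the model in [1, Theorem 6] cannot be repaired by substituting any elementary function for the polynomial.

## 5 Conclusions

With perfect-recall strategies, each class $\Sigma_j$ of ESL now has an exact combined complexity and an exact data complexity, and the two differ by one exponential. State-based individual knowledge is enough to make the dependence on the model non-elementary. Group knowledge, which [1] expected to raise the complexity of model checking, changes none of these bounds.

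Three questions remain. First, our upper bounds use the fact that Definition 5 evaluates subformulas at states, so for the history-based variant we have only lower bounds. Second, the number of agents in Lemma 2 grows with $j$, and we have not determined how few suffice. Third, our hard sentences quantify some agents again while keeping the strategies of others, so they do not settle the nested-goal, Boolean-goal and one-goal fragments.
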